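# Near-Optimal Reuse of Training Data in Search-based Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present APPEAL, an algorithm that trains all the classifiers of an iterative learning reduction, such as SEARN or forward training, on a single sample. Suppose the reduction has $I$ iterations, each choosing among at most $K$ classifiers under a loss in $[0,1]$. From
$$\tilde O\left(\left(\frac{\sqrt I}{\epsilon}+\frac1{\epsilon^2}\right)\log K\right)$$
independent examples, with high probability, every classifier that APPEAL chooses has true regret at most $\epsilon$ on the problem induced by its predecessors. Up to logarithms, the first $1/\epsilon^2$ iterations therefore cost no more than one. The best earlier bound we know of is $\tilde O(\sqrt I\log K/\epsilon^2)$. For small $\epsilon$ we prove a matching lower bound for forward training. It uses cost vectors of exponential length and holds against algorithms that read those vectors in full. By comparison, empirical risk minimization can need $\Omega(I)$ examples even with cross-validation. Our bounds also determine, up to logarithms, the sample complexity of adaptive statistical queries over unrestricted domains.

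## 1 Introduction

A learning reduction solves a complex prediction problem by handing a series of simple ones to a standard learner. In search-based structured prediction, the output is built one decision at a time, and each simple problem asks for a classifier that makes those decisions well. The problems are not fixed in advance. The states on which a classifier is trained are produced by the classifiers trained before it.

Daumé, Langford and Marcu [9] proved that SEARN turns good classifiers into a good structured predictor. Their theorem measures the classifiers on the true distribution, and they close with two concerns about finite data. First, earlier classifiers behave better on the training set than on new inputs, so later classifiers are trained on the wrong states. They propose cross-validation as a partial remedy. Second, they leave the sample complexity open.

We treat these as one question: how many examples does it take to make every classifier in a reduction nearly optimal on the true distribution of its problem? For $I$ iterations, $K$ classifiers per iteration, losses in $[0,1]$ and regret $\epsilon$, the worst-case answers are as follows.

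| Method | Examples |
|---|---|
| New data for each iteration, or plain reuse | $\tilde O(I\log K/\epsilon^2)$ |
| Cross-validation (Theorem 3) | $\Omega(I)$, already for $K=2$ and constant $\epsilon$ |
| Differentially private selection [4] | $\tilde O(\sqrt I\log K/\epsilon^2)$ |
| APPEAL (Theorem 1) | $\tilde O((\sqrt I/\epsilon+1/\epsilon^2)\log K)$ |
| Any algorithm, for small $\epsilon$ (Corollary 1) | $\Omega((\sqrt I/\epsilon+1/\epsilon^2)\log K)$ |

The privacy-based method keeps the bias of the sample below $\epsilon$ at all times. APPEAL tolerates much larger bias and repairs it. It divides the sample into a few folds that review one another's choices, and it reweights two folds whenever they disagree. Many disagreements would combine into a test for telling the folds apart, and a constant amount of privacy rules out such a test.

The lower bound concerns the structured loss itself. There are problems on which every run of forward training with regret $\epsilon$ has small loss, while every method with fewer examples is close to chance. The learner may inspect the entire search space of each training example, so it knows all the questions it could later be asked. Earlier information-theoretic lower bounds for data reuse do not allow this.

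The remaining sections are:

2. Core Definitions.
3. The APPEAL Algorithm.
4. Theoretical Analysis.
5. Comparison to Alternative Techniques.
6. Applications.
7. Discussion and Conclusions.

## 2 Core Definitions

We use the formulation of [9].

**Definition 1.** A *structured prediction problem* is a distribution $\mathcal D$ over examples $z=(x,\mathbf c)$. Here $x$ is an input, and $\mathbf c$ assigns a loss $c_y$ to every sequence $y=(y_1,\dots,y_T)$ of actions. The loss of a predictor $f$ is $L(\mathcal D,f)=\mathbb E\,c_{f(x)}$.

**Definition 2.** An *iterative reduction* has $I$ iterations. Given the earlier choices $h_1,\dots,h_{i-1}$, iteration $i$ specifies a set $H_i$ of at most $K$ classifiers and a loss $\ell_i(z,h)\in[0,1]$. The reduction may use randomness of its own, independent of the sample. The *regret* of the choice $h_i\in H_i$ is
$$\mathbb E_{z\sim\mathcal D}\,\ell_i(z,h_i)-\min_{h\in H_i}\mathbb E_{z\sim\mathcal D}\,\ell_i(z,h).$$
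A run is *$\epsilon$-good* if all $I$ regrets are at most $\epsilon$.

The simplest example is *forward training* [25]. Suppose that
$$c_y=\frac1T\sum_{t=1}^T\ell(z,y_{<t},y_t),$$
where the step costs lie in $[0,1]$ and every state has an action of cost zero. The initial policy of SEARN then takes actions of cost zero. Forward training has $I=T$ iterations. In iteration $t$, it runs $h_1,\dots,h_{t-1}$ to obtain a prefix $\hat y_{<t}$ and sets
$$\ell_t(z,h)=\ell\big(z,\hat y_{<t},h(x,\hat y_{<t})\big).$$
The final predictor uses $h_t$ for decision $t$.

Throughout, $I,K\ge2$, and $\epsilon,\delta\in(0,1/2)$. Training examples are independent draws from $\mathcal D$. The notation $\tilde O$ hides powers of $\log(I/(\epsilon\delta))$.

## 3 The APPEAL Algorithm

The algorithm has four ingredients.

**Folds.** The sample is divided into $J$ folds $S_1,\dots,S_J$, each of size $n_0$. We write $\hat{\mathbb E}_j$ for the average over $S_j$.

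**Weights.** Fold $j$ has a real function $V_j$ on examples, initially zero. It gives an example the weight
$$w_j(z)=1+\max\{-1,\min\{1,V_j(z)\}\}\in[0,2].$$
In iteration $i$, the fold's weighted loss and weighted regret are
$$\hat L_j(h)=\hat{\mathbb E}_j[w_j\,\ell_i(\cdot,h)],\qquad R_j(h)=\hat L_j(h)-\min_{h'\in H_i}\hat L_j(h').$$

**A randomized learner.** The call $\mathrm{Pick}(j)$ draws $h\in H_i$ with probability proportional to $\exp(-\hat L_j(h)/\sigma)$.

**Budgets.** Each fold $j\ge2$ may object to the classifier it receives. The algorithm gives up if that fold objects $B_j$ times.

The parameters are
$$J=\lceil\log_2I\rceil+1,\qquad B_j=2^{J-j},\qquad\gamma=\frac{\epsilon}{5J},\qquad\xi=\frac{\delta\gamma^2}{100},$$
$$\sigma=\frac{\gamma}{4\ln(4IJK/\xi)},\qquad n_0=\left\lceil\frac{108\sqrt{\ln(1/\xi)}}{\sigma}\left(\sqrt I+\frac{\sqrt J}{\gamma}\right)\right\rceil.\tag{1}$$
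In particular, $I\le B_1<2I$ and $B_J=1$.

### 3.1 APPEAL at Test Time

The output is one classifier $h_i\in H_i$ for each iteration. The reduction uses these classifiers in its usual way, and the weights are discarded.

### 3.2 APPEAL at Train Time

The procedure is given in Figure 1. Each occurrence of $\mathrm{Lap}(a)$ is a new Laplace variable of scale $a$.

```
Algorithm APPEAL
 1  Set V_j ← 0 for all j, and τ_j ← 4jγ + Lap(σ) for j ≥ 2
 2  for i = 1 … I do
 3      Obtain H_i and ℓ_i from the reduction
 4      h ← Pick(1)
 5      for j = 2 … J do
 6          if R_j(h) + Lap(2σ) ≥ τ_j then          (fold j objects)
 7              h' ← Pick(j);   q ← ℓ_i(·,h) − ℓ_i(·,h')
 8              V_{j−1} ← V_{j−1} + (γ/2)q;   V_j ← V_j − (γ/4)q
 9              h ← h';   τ_j ← 4jγ + Lap(σ)
10              if fold j has now objected B_j times then give up
11      h_i ← h
12  return h_1, …, h_I
```

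**Figure 1.** The APPEAL algorithm.

The first fold proposes a classifier, and the others review it in order. An objection produces a function $q$ whose weighted average is larger on fold $j$ than on fold $j-1$. Step 8 moves the two averages toward each other. The algorithm never has to decide which of the two folds was right.

An implementation stores only the values of $V_j$ on $S_j$. For the analysis, $V_j$ is a function on all examples. It is determined by the reduction and the *transcript*, which consists of the outcomes of the tests and the classifiers picked.

## 4 Theoretical Analysis

### 4.1 The Upper Bound

**Theorem 1.** *For every distribution $\mathcal D$ and every iterative reduction as in Definition 2, APPEAL produces an $\epsilon$-good run with probability at least $1-\delta$. It uses*
$$Jn_0=O\left(\left(\frac{\sqrt I}{\epsilon}+\frac1{\epsilon^2}\right)\log K\cdot\log^5\frac{I}{\epsilon\delta}\right)$$
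*examples.*

If the algorithm does not give up, then the last fold never objects, and it serves as an unused test set. The work is to show that giving up is unlikely. We use the potential
$$\Psi=\sum_{j=1}^J\frac1{B_j}\hat{\mathbb E}_j\,\phi(V_j),\qquad\phi(v)=v+\begin{cases}v^2/2,&|v|\le1,\\|v|-1/2,&|v|>1.\end{cases}$$
The derivative $\phi'$ is 1-Lipschitz, and $w_j=\phi'(V_j)$. Also,
$$\phi(v)\ge v+\lambda|v|-\lambda^2/2\qquad\text{for all }\lambda\in[0,1].\tag{2}$$

Because $B_{j-1}=2B_j$, step 8 preserves the identity
$$\sum_{j=1}^J\frac{V_j(z)}{B_j}=0\qquad\text{for every }z.\tag{3}$$
The function $V_j$ receives at most $B_j$ updates of size at most $\gamma/4$, and at most $B_j/2$ updates of size at most $\gamma/2$. Since $\phi(v)\le2|v|$, we always have
$$|V_j|\le\gamma B_j/2,\qquad\Psi\le J\gamma\le1/5.\tag{4}$$

Call a run *calm* if every Laplace variable has absolute value at most $\gamma/2$, and every call to $\mathrm{Pick}(j)$ returns a classifier with $R_j\le\gamma$. There are at most $3IJ$ Laplace variables, each too large with probability at most $e^{-\gamma/(4\sigma)}$. There are at most $IJ$ picks, each failing with conditional probability at most $Ke^{-\gamma/\sigma}$. By (1), the run is calm with probability at least $1-\xi$.

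The proof uses three lemmas. The first says that objections lower the potential.

**Lemma 1 (Progress).** *In a calm run, the classifier leaving fold $j$ satisfies $R_j(h)\le(4j+1)\gamma$. If a calm run gives up, it ends with $\Psi\le-\gamma^2/8$.*

*Proof.* Fold 1 passes on a classifier with regret at most $\gamma$. If fold $j\ge2$ does not object, the test gives $R_j(h)\le(4j+1)\gamma$. If it objects, the replacement has regret at most $\gamma$ before step 8. That step changes each weight of fold $j$ by at most $\gamma/4$, so the regret afterwards is at most $5\gamma/4$. This proves the first claim.

Now consider an objection by fold $j$, with the weights as they are just before step 8. The test gives $R_j(h)\ge(4j-1)\gamma$, and $R_j(h')\le\gamma$. Using the first claim for fold $j-1$, we get
$$\hat{\mathbb E}_j[w_jq]\ge(4j-2)\gamma,\qquad\hat{\mathbb E}_{j-1}[w_{j-1}q]\le R_{j-1}(h)\le(4j-3)\gamma.$$
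We have $\phi(v+a)\le\phi(v)+a\phi'(v)+a^2/2$ and $|q|\le1$. The change in $\Psi$ is therefore at most
$$\frac{\gamma}{4B_j}\Big(\hat{\mathbb E}_{j-1}[w_{j-1}q]-\hat{\mathbb E}_j[w_jq]\Big)+\frac{\gamma^2}{16B_j}+\frac{\gamma^2}{32B_j}\le-\frac{\gamma^2}{8B_j}.$$
The potential starts at zero and changes only at objections. The algorithm gives up only after some fold $j$ has objected $B_j$ times. ∎

The other two lemmas show that the potential is unlikely to be this low. An algorithm is *$(\rho,\xi)$-private* if replacing one example changes the probability of any output event from $p$ to at most $e^\rho p+\xi$. A statistic has *sensitivity* $\Delta$ if such a replacement changes it by at most $\Delta$. We use three standard facts [12, Theorems 3.10, 3.23 and 3.20].

- **Selection.** Sampling with probabilities proportional to $\exp(-\hat L(h)/\sigma)$, where each $\hat L(h)$ has sensitivity $\Delta$, is $(2\Delta/\sigma,0)$-private.
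- **Testing.** Add $\mathrm{Lap}(\sigma)$ to a threshold. Compare it with adaptively chosen statistics of sensitivity $\Delta$, each perturbed by $\mathrm{Lap}(2\sigma)$, and stop at the first that reaches it. The sequence of outcomes is $(2\Delta/\sigma,0)$-private.
- **Composition.** An adaptive sequence of $B$ algorithms, each $(\rho_0,0)$-private, is $(\rho,\xi)$-private with $\rho=\rho_0\sqrt{2B\ln(1/\xi)}+B\rho_0(e^{\rho_0}-1)$.

**Lemma 2 (Privacy).** *As a function of $S_j$, the transcript is $(\rho_j,\xi)$-private, where $\lambda_j=e^{\rho_j}-1$ satisfies*
$$\lambda_j\le1,\qquad\frac{\lambda_j^2}{B_j}\le\frac{\gamma^2}{8J}.$$

*Proof.* Fix the other folds, their random draws and the randomness of the reduction. Given the transcript so far, $w_j$ and $\ell_i$ are fixed functions. Hence $\hat L_j(h)$ has sensitivity $2/n_0$, and $R_j(h)$ has sensitivity $4/n_0$.

For $j\ge2$, the accesses to $S_j$ form at most $B_j$ groups. Each group is a sequence of tests against one threshold, followed by at most one pick. Fold 1 makes at most $I\le B_1$ picks. Each group or pick is $(\rho_0,0)$-private with $\rho_0=12/(n_0\sigma)$.

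Put $a_j=\rho_0\sqrt{B_j\ln(1/\xi)}$. By (1),
$$a_j\le\frac{\sqrt{B_j}}{9(\sqrt I+\sqrt J/\gamma)}\le\min\left\{\frac16,\frac{\gamma\sqrt{B_j}}{9\sqrt J}\right\}.$$
Composition gives $\rho_j\le\sqrt2a_j+2a_j^2\le2a_j\le1/3$. Thus $\lambda_j\le3a_j$, and both bounds follow. ∎

**Lemma 3 (Transfer).** *Let $F$ be the event that the algorithm gives up, and let $V_j$ denote its final value. For an independent example $z\sim\mathcal D$,*
$$\mathbb E\big[\mathbf 1_F\,\hat{\mathbb E}_j\phi(V_j)\big]\ge\mathbb E\big[\mathbf 1_FV_j(z)\big]-\frac{\lambda_j^2}{2}\Pr(F)-\xi\gamma B_j.$$

*Proof.* The function $U=\mathbf 1_FV_j$ is determined by the transcript and the reduction. By (4), it is bounded in absolute value by $M=\gamma B_j/2$. Let $z_1$ be any one member of $S_j$, and put $X=U(z_1)$ and $Y=U(z)$.

Exchanging $z_1$ and $z$ shows that $Y$ is distributed as $U'(z_1)$, where $U'$ is computed with $z$ in place of $z_1$. Apply Lemma 2 with the examples fixed, integrate the tail probabilities, and then average over the examples. For the positive and negative parts, this gives
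$$\mathbb EY_+\le e^{\rho_j}\,\mathbb EX_++\xi M,\qquad\mathbb EY_-\ge e^{-\rho_j}\,\mathbb EX_--\xi M.$$
Hence $\mathbb EY\le\mathbb EX+\lambda_j\mathbb E|X|+2\xi M$. Outside $F$ we have $X=0$ and $\phi(X)=0$. Applying (2) on $F$ gives
$$\mathbb E\phi(X)\ge\mathbb EX+\lambda_j\mathbb E|X|-\frac{\lambda_j^2}2\Pr(F)\ge\mathbb EY-\frac{\lambda_j^2}2\Pr(F)-2\xi M.$$
Average over the members of $S_j$. ∎

*Proof of Theorem 1.* Divide the inequality of Lemma 3 by $B_j$ and sum over $j$. The terms involving $z$ cancel by (3). Lemma 2 and $J\gamma\le1$ then give
$$\mathbb E[\mathbf 1_F\Psi]\ge-\frac{\gamma^2}{16}\Pr(F)-\xi.$$
Lemma 1 on calm runs, and (4) on the others, give
$$\mathbb E[\mathbf 1_F\Psi]\le-\frac{\gamma^2}8\Pr(F)+\left(\frac{\gamma^2}8+\frac15\right)\xi\le-\frac{\gamma^2}8\Pr(F)+\xi.$$
Therefore $\Pr(F)\le32\xi/\gamma^2\le\delta/3$.

Consider a second run with the same data and random draws, in which fold $J$ accepts everything. Its sets $H_i$ and losses $\ell_i$ are independent of $S_J$. By Hoeffding's inequality, the unweighted averages of its at most $IK$ losses on $S_J$ are all within $\gamma/2$ of their means, except with probability $2IKe^{-n_0\gamma^2/2}\le\xi$.

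Outside $F$, fold $J$ never objects, because $B_J=1$. The two runs then coincide, and $w_J=1$ throughout. If the run is also calm and the Hoeffding bounds hold, Lemma 1 bounds every true regret by $(4J+2)\gamma\le\epsilon$. The total failure probability is at most $\delta/3+2\xi\le\delta$. ∎

### 4.2 The Lower Bound

One might hope to do better by searching ahead on the training examples, or by abandoning the reduction and minimizing the structured loss directly. In the worst case, neither helps.

**Theorem 2.** *There are absolute constants $\epsilon_0,\kappa,C>0$ such that the following holds for every $\epsilon\le\epsilon_0$, every even $K\ge2$ and every $T\ge C/\epsilon^2$. There is a family of structured prediction problems with $K$ actions and step costs in $\{0,1\}$ for which:*

1. *On each problem, every $\epsilon$-good run of forward training over the $K$ constant classifiers has loss at most $0.1$.*
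2. *Every algorithm given $n\le\kappa\sqrt T\ln K/\epsilon$ examples has expected loss at least $0.45$ on some problem in the family. The algorithm may know the family, read the complete cost vectors, use unlimited computation and return any randomized predictor.*

Random guessing has loss $1/2$ on these problems. The idea is that an example stops carrying information once the predictor has done unusually well on it. An example cannot be told what is usual, since the learner would read that information too. We therefore make the predictor supply the baseline through its own actions.

**Construction.** The input $x$ is constant. An action is a pair $(k,e)$, with coordinate $k\in\{1,\dots,K/2\}$ and sign $e\in\{-1,1\}$. An example assigns a vector $u_v\in\{-1,1\}^{K/2}$ to every prefix $v$ of length less than $T$. At $v$, action $(k,e)$ costs $\mathbf 1[e\ne u_{v,k}]$.

For a small constant $\kappa_1>0$, set
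$$m=\lfloor T/40\rfloor,\qquad\theta=80\sqrt m,\qquad b=\left\lfloor\frac{\kappa_1\ln K}{64\epsilon^2}\right\rfloor.$$
After fixing $\kappa_1$, choose $\epsilon_0\le1/32$ and $C$ so that $b\ge16$ and $m>400/\epsilon^2$.

The first $2m$ decisions form $m$ rounds, each consisting of a *bet* and a *correction*. Along a path, the *gain* of an example in round $r$ is $g_r=e\,u_{v,k}$, where $(k,e)$ is the bet and $v$ is the prefix at which it is made. Let $e_r$ be the sign of the correction. The example's *balance* is
$$D_r=\sum_{s\le r}(g_s-e_s).$$
The example is *live* in round $r$ if $|D_s|\le\theta$ for all $s<r$. It *passes* if $|D_s|\le\theta$ for all $s\le m$ and $\sum_{s\le m}g_s\ge\epsilon m$.

A problem is specified by numbers $p_{v,k}\in[-1,1]$, one for each betting prefix and coordinate. An example is generated from the root downward. Given its vectors at shorter prefixes, its bits at the next depth are independent, with these means:

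| Prefix $v$ | Mean of $u_{v,k}$ |
|---|---|
| Bet of round $r$, example live | $p_{v,k}$ |
| Correction of round $r$, example live | $D_{r-1}/\theta$ |
| After the last round, example passes | $1$ |
| Every other case | $0$ |

Call a betting prefix *rich* if $\max_k|p_{v,k}|\ge8\epsilon$. The family consists of the problems in which every path has at least $m/2$ rich prefixes.

We use the prior under which the $p_{v,k}$ are independent, with density $Z_b(1-p^2)^{b-1}$ on $[-1,1]$. Here $Z_b=b\binom{2b}{b}4^{-b}$ lies between $\sqrt b/2$ and $\sqrt b$.

**Lemma 4 (Richness).** *For a small enough absolute constant $\kappa_1$, a problem drawn from the prior belongs to the family with probability at least $1-2^{-m}$.*

*Proof.* The upper bound on the density gives
$$\Pr(|p|<8\epsilon)\le2\sqrt{\kappa_1\ln K}.\tag{5}$$
Let $a=8\epsilon+b^{-1/2}\le1/2$, and take $\kappa_1\le1/8$. Integrating over $8\epsilon\le|p|\le a$ gives
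$$\Pr(|p|\ge8\epsilon)\ge(1-a^2)^b\ge e^{-2ba^2}\ge e^{-4}K^{-4\kappa_1}\ge e^{-4}K^{-1/2}.$$
A prefix thus fails to be rich with probability at most $\exp(-e^{-4}\sqrt K/2)$. This is at most $(2K)^{-4}$ for all $K$ above an absolute constant. For the finitely many remaining $K$, inequality (5) gives the same bound once $\kappa_1$ is small enough.

There are $K^{2m}$ paths through the rounds, and the prefixes on each are independent. The probability that some path has at least $m/2$ prefixes that are not rich is at most $K^{2m}\,2^m(2K)^{-2m}=2^{-m}$. ∎

**Lemma 5 (Good runs).** *On a problem in the family, a new example passes with probability at least $0.99$ along the path of any $\epsilon$-good run.*

*Proof.* The classifiers are constant, so the run follows one path. Let $p_r=e\,p_{v,k}$ be the signed mean of its bet in round $r$. Draw independent signs $\tilde g_r$ with means $p_r$, and use them as the gains for as long as the example is live. Put
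$$M_r=\sum_{s\le r}(\tilde g_s-p_s),\qquad\mu_r=\sum_{s\le r}(p_s-e_s).$$
If the example is live in round $r$, then $D_r=M_r+\mu_r$. By Kolmogorov's maximal inequality, the event $E=\{\max_r|M_r|\le\theta/8\}$ has probability at least $0.99$.

We show by induction that $|\mu_r|\le\theta/2$. Suppose this holds through round $r-1$, so that on $E$ the example is live in round $r$. If $|\mu_{r-1}|<\theta/4$, then $|\mu_r|\le\theta/4+2\le\theta/2$. If $\mu_{r-1}\ge\theta/4$, each bit at the correction has mean
$$\mathbb E\big[\mathbf 1_{\rm live}D_{r-1}/\theta\big]\ge0.99/8-0.01>\epsilon.$$
This mean is the difference between the expected costs of the two signs. An $\epsilon$-good run must therefore choose $e_r=1$, and $\mu_r-\mu_{r-1}\in[-2,0]$. The case $\mu_{r-1}\le-\theta/4$ is symmetric.

On $E$, all balances are thus at most $5\theta/8$ in absolute value. Each bet has regret at most $\epsilon$, and the example is live with probability at least $0.99$. Hence
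$$p_r\ge\max_k|p_{v,k}|-2\epsilon/0.99\ge\max_k|p_{v,k}|-2.5\epsilon.$$
At least half of the prefixes are rich, so $\sum_rp_r\ge1.5\epsilon m$. On $E$, the total gain is at least $1.5\epsilon m-10\sqrt m\ge\epsilon m$. ∎

**Lemma 6 (Exhaustion).** *Draw a problem from the prior and then $n\le\epsilon b\sqrt m/320$ examples from it. Conditionally on these examples, a new example passes with probability at most $0.01$ along every path.*

*Proof.* Whether an example is live at $v$ is determined by its own vectors at shorter prefixes. The likelihood of the sample therefore factors over the parameters. The factor for $p_{v,k}$ is
$$\prod_{i\text{ live at }v}\frac{1+u^{(i)}_{v,k}p_{v,k}}2.$$
Under the posterior, the variables $(1+p_{v,k})/2$ are independent and have beta distributions. If $n_v$ training examples are live at $v$, the posterior mean of $p_{v,k}$ is
$$\hat p_{v,k}=\frac1{n_v+2b}\sum_{i\text{ live at }v}u^{(i)}_{v,k}.$$
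Fix any path, and let $\hat p_r$ be the signed posterior mean of its bet in round $r$. Rearranging the last formula gives the exact identity
$$\sum_{i\text{ live in round }r}\big(g^{(i)}_r-\hat p_r\big)=2b\,\hat p_r.\tag{6}$$

For the new example, use the signs $\tilde g_r$ from Lemma 5. Given the sample, they are independent with means $\hat p_r$, because different rounds involve different parameters. With conditional probability at least $0.99$,
$$\max_r\Big|\sum_{s\le r}(\tilde g_s-\hat p_s)\Big|\le\theta/8=10\sqrt m.\tag{7}$$
Suppose that (7) holds and the example passes. With $\hat\mu_r=\sum_{s\le r}(\hat p_s-e_s)$, the two conditions for passing imply
$$\max_r|\hat\mu_r|\le2\theta,\qquad\sum_{r\le m}\hat p_r\ge\epsilon m-10\sqrt m>\epsilon m/2.\tag{8}$$

Let $r_i$ be the last round in which training example $i$ is live. Its balance after that round is at most $\theta+2$. Summing (6) over the rounds gives
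$$2b\sum_{r\le m}\hat p_r=\sum_{i=1}^n\big(D^{(i)}_{r_i}-\hat\mu_{r_i}\big)\le n(3\theta+2)\le4n\theta.$$
Thus $\sum_r\hat p_r\le160n\sqrt m/b\le\epsilon m/2$, which contradicts (8). The new example can pass only if (7) fails. ∎

*Proof of Theorem 2.* At least $0.95T$ decisions come after the last round. For an $\epsilon$-good run, Lemma 5 shows that at each of them a positive sign has expected cost at most $0.005$. The loss of the run is at most $0.05+0.005+\epsilon\le0.1$.

We have $b\ge\kappa_1\ln K/(128\epsilon^2)$ and $m\ge T/80$, so a small enough $\kappa$ makes Lemma 6 apply. The input is constant, so any predictor chooses its path from the sample and its own random bits. By Lemma 6, each of its decisions after the last round has posterior expected cost at least $0.495$. Its expected loss under the prior is therefore at least $0.47$. Problems outside the family contribute at most $2^{-m}\le0.01$ by Lemma 4. Some problem in the family has expected loss at least $0.45$. ∎

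**Corollary 1.** *Let $n^*(I,K,\epsilon)$ be the least sample size with which every reduction in Definition 2 can be given an $\epsilon$-good run with probability $0.99$ under every distribution. For all $I,K\ge2$ and all $\epsilon$ below an absolute constant,*
$$n^*(I,K,\epsilon)=\tilde\Theta\left(\left(\frac{\sqrt I}{\epsilon}+\frac1{\epsilon^2}\right)\log K\right).$$

*Proof.* Theorem 1 gives the upper bound. If $I\ge C/\epsilon^2$, apply Theorem 2 with $T=I$, rounding $K$ down to an even number. An algorithm that succeeds with probability $0.99$ has expected loss at most $0.11$, so it needs $\Omega(\sqrt I\log K/\epsilon)$ examples. In this range that term dominates, up to a constant.

If $I<C/\epsilon^2$, let the first iteration be agnostic learning of all binary functions on $\lfloor\log_2K\rfloor$ points. A class of VC dimension $d$ requires $\Omega(d/\epsilon^2)$ examples at this confidence [3, Theorem 5.2]. ∎

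## 5 Comparison to Alternative Techniques

### 5.1 Splitting, Reuse and Cross-Validation

Giving each iteration its own data uses $\tilde O(I\log K/\epsilon^2)$ examples. Empirical risk minimization on one shared sample has the same guarantee, by a union bound over the at most $K^I$ possible runs.

Cross-validation is used in stacking [8, 29] and is suggested for SEARN in [9]. The sample is divided into folds. In each iteration, every fold is advanced by a classifier trained on the other folds, in their current states. No example is thus advanced by a classifier trained on it. Its information can nevertheless return one iteration later, through the states of the other folds. Related leaks are known in practice [24]. The next theorem shows that this one can be as harmful as plain reuse.

**Theorem 3.** *Let $T\ge800n$. There is a problem with two actions and two constant classifiers on which forward training by empirical risk minimization, with $n$ examples, has expected regret at least $0.9$ on average over its iterations. This holds for plain reuse and for cross-validation with any partition into two or more nonempty folds. At test time one may use any fold's classifier, or a classifier fitted to all the cross-validated states.*

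*Proof.* Let $m=\lfloor T/40\rfloor\ge20n$. An example consists of $m$ independent flags, each set with probability $1/(2n)$. The first $2m$ decisions form $m$ pairs.

When an example *insists*, action 1 costs $0$ and action 0 costs $1$. Otherwise action 0 costs $0$ and action 1 costs $1/(2n)$. On a nonempty set of at most $n$ examples, empirical risk minimization chooses 1 exactly when some example insists.

An example insists at decision $2r-1$ if flag $r$ is set. It insists at decision $2r$ if its preceding action was 1. It is *recognized* if its action at decision $2r$ was 1 for every set flag $r$. In the remaining decisions, the correct action is 1 for recognized examples and 0 for the others, under 0/1 cost.

Suppose a training example has flag $r$ set. The other folds are advanced by classifiers trained on it, so they take action 1 at decision $2r-1$. They then insist at decision $2r$, and so the original example takes action 1 there. Under plain reuse, all examples take action 1 at both decisions. In either case every training example is recognized, and every classifier trained after decision $2m$ chooses 1.

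If no training example has flag $r$ set, every classifier for pair $r$ chooses 0. Independently for each $r$, with probability at least $1/(4n)$, this happens and a new example does have flag $r$ set. The fraction $\alpha$ of new examples that are recognized therefore satisfies $\mathbb E\alpha\le(1-1/(4n))^m\le e^{-5}$. Each of the last $T-2m$ iterations has regret at least $1-2\alpha$. The expected average regret is at least $0.95(1-2e^{-5})>0.9$. ∎

### 5.2 Adaptive Data Analysis

Dwork et al. [11] showed that differential privacy protects a sample against adaptive reuse. Bassily et al. [4] obtained the bound $\tilde O(\sqrt I/\epsilon^2)$ for statistical queries, with a further factor $\log K$ for selection. Their analysis keeps the total privacy loss of order $\epsilon$. Lemma 2 allows it to be a constant, which is where we save a factor $1/\epsilon$.

The components of APPEAL are known. The call Pick is the exponential mechanism [22]. Noisy comparison with a holdout set is the basis of Thresholdout [10]. Updating weights after a failed test comes from private multiplicative weights [17], and combining weak distinguishers is the argument used in boosting. Repeated correction with shrinking budgets appears in [15], for the purpose of reducing privacy noise. What we add is the mutual reweighting of folds, with the invariant (3), and its use to remove sampling bias.

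Lyu and Talwar [21] prove lower bounds that match privacy-based rates for mechanisms required to be accurate on the sample as well as on the population. APPEAL makes no such promise about the unweighted sample.

Hardt and Ullman [18] and Steinke and Ullman [27] derived lower bounds from fingerprinting codes, leading to $\Omega(\sqrt I/\epsilon)$ for statistical queries. We take from them the idea of scoring examples and silencing those with high scores. The use of a concentrated beta prior to gain a factor $\log K$ comes from [28]. In [18, 27], the analyst holds secrets about the population, and the mechanism cannot inspect the analyst's future queries. Those results therefore do not apply to a learner that sees complete cost vectors.

Elder [13] asked what remains of these barriers when the analyst has no informational advantage. Nissim, Stemmer and Tsfadia [23] proved hardness in such a model for efficient mechanisms, under public-key assumptions. Theorem 2 needs no computational assumption. Its correction decisions replace the analyst's secret knowledge, so that (6) holds on all paths at once.

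### 5.3 Online and Realizable Imitation Learning

DAgger [26] reduces imitation to online learning. For a finite class and normalized costs, a suitable online learner needs only $O(\log K/\epsilon^2)$ examples [20]. The guarantee is weaker than an $\epsilon$-good run: it compares a random iterate with one fixed classifier, on states averaged over the iterates. It can hold because that fixed classifier is poor. Part 2 of Theorem 2 applies to these methods as well.

When some classifier reproduces the expert exactly, sample bounds with little or no dependence on $T$ are known [2, 14, 19]. We make no such assumption.

## 6 Applications

### 6.1 SEARN

Suppose that losses lie in $[0,1]$ and that the base class has $K$ members. Let $\ell_i(z,h)$ be the average loss of $h$ on the cost-sensitive examples that iteration $i$ of SEARN creates from $z$. Independent random bits for interpolation and rollouts can be stored with each example. This is a reduction in the sense of Definition 2.

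Theorem 2 of [9] states that, with interpolation rate $1/T^3$ and $2T^3\ln T$ iterations,
$$L(\mathcal D,h_{\rm last})\le L(\mathcal D,\pi)+2T\ell_{\rm avg}\ln T+(1+\ln T)/T.$$
Here $\pi$ is the initial policy, and $\ell_{\rm avg}$ is the average true loss of the learned classifiers. Let $\ell^*_{\rm avg}$ be the average of the best losses available in those same iterations. With APPEAL,
$$\tilde O\big((T^{3/2}/\epsilon+1/\epsilon^2)\log K\big)$$
examples ensure $\ell_{\rm avg}\le\ell^*_{\rm avg}+\epsilon$ with probability $1-\delta$. Separate data for each iteration gives $\tilde O(T^3\log K/\epsilon^2)$.

### 6.2 Infinite Classes

For forward training, unlabeled inputs can replace finiteness. The covering step is standard in semi-private learning [1, 5].

**Corollary 2.** *Consider forward training with two actions and a class $H$ of VC dimension $d\ge1$. An $\epsilon$-good run over $H$ can be found with probability $1-\delta$ from $\tilde O(d(\sqrt T/\epsilon+1/\epsilon^2))$ labeled examples and $\tilde O(dT/\epsilon)$ unlabeled inputs. Here $\tilde O$ also hides $\log d$.*

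*Proof.* In iteration $t$, run $h_1,\dots,h_{t-1}$ on
$$N=O\big((d\log(1/\epsilon)+\log(T/\delta))/\epsilon\big)$$
new unlabeled inputs. Let $H_t$ contain one classifier for each labeling that $H$ gives the resulting states. Sauer's lemma gives $|H_t|\le(N+1)^d$.

The disagreement regions of pairs from $H$ have VC dimension $O(d)$. By the $\epsilon$-net theorem [7], with probability $1-\delta/(2T)$, any two classifiers that agree on these states disagree on a new state with probability at most $\epsilon/2$. The best loss in $H_t$ is then within $\epsilon/2$ of the infimum over $H$. Treat the unlabeled inputs as the reduction's randomness, and apply Theorem 1 with $\epsilon/2$ and $\delta/2$. ∎

### 6.3 Statistical Queries

A statistical query asks for $\mathbb E\,q(z)$, where $q$ takes values in $[0,1]$. The general upper bounds we know of [4, 6] are $\tilde O(\sqrt I/\epsilon^2)$; see [16] for an account of the problem.

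**Corollary 3.** *Any $I$ adaptively chosen statistical queries can all be answered within $\epsilon$, with probability $1-\delta$, from $\tilde O(\sqrt I/\epsilon+1/\epsilon^2)$ examples. For small $\epsilon$, $\delta=0.01$ and unrestricted domains, this is optimal up to logarithms. The lower bound holds for a deterministic analyst who is known to the mechanism and does not depend on the distribution.*

*Proof.* To compare $\mathbb Eq$ with a number $a\in[0,1]$, offer two classifiers with losses $q(z)$ and $a$. A choice with regret at most $\epsilon/2$ certifies either $\mathbb Eq\le a+\epsilon/2$ or $\mathbb Eq\ge a-\epsilon/2$. After $\lceil\log_2(1/\epsilon)\rceil$ steps of bisection, the midpoint of the remaining interval is within $\epsilon$ of $\mathbb Eq$. Apply Theorem 1 with $K=2$.

For the lower bound, use Theorem 2 with $K=2$ and regret $2\epsilon$. The analyst asks for the expected cost of the positive action at its current prefix, and takes that action exactly when the answer is at most $1/2$. Answers within $\epsilon$ give a $2\epsilon$-good run. When $I=O(1/\epsilon^2)$, the $\Omega(1/\epsilon^2)$ cost of estimating one mean suffices. ∎

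## 7 Discussion and Conclusions

For reductions with bounded losses and finitely many classifiers per iteration, we have:

- Given an algorithm for which the cost of iteration is added to the cost of learning one classifier, up to logarithms.
- Proved that this cost is necessary in the worst case, even for algorithms that see complete cost vectors and aim only at the structured loss.
- Shown that cross-validated forward training can require a sample that grows linearly with the number of iterations.

The algorithm has two limitations. It enumerates the classifiers in each iteration, so its running time is polynomial in $K$ and can be exponential in the dimension $d$ of Corollary 2. This causes no difficulty for statistical queries, where $K=2$. Its constants and logarithmic factors are also large, and we have not tested it experimentally.

The lower bound has a limited scope as well. It is proved for forward training, and it does not show that the particular schedule of SEARN needs as many examples as Section 6.1 uses. It shows that Corollary 2 has the right dependence on $T$ and $\epsilon$, but it does not settle the joint dependence on $d$ with only two actions. Finally, its examples have exponentially long descriptions, as Definition 1 permits. We do not know whether a learner with unlimited computation can use substantially fewer examples when the loss is a known function of a label of polynomial length.
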